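# The Price of a Finite-Dimensional Filter in Locally Adaptive Bayes Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

State space priors such as the nested Gaussian process aim to adapt to locally varying smoothness while keeping an exact filter of fixed dimension. We prove that no prior, Gaussian or not, can do both, and we quantify the trade-off. Over functions of bounded variation observed at $J$ points, the best posterior contraction rate among all priors with a $D$-dimensional filter is $J^{-s/(2s+1)}$ with $s=1-2^{-D}$, up to logarithmic factors. For signals with $r$ rectangular peaks it is $(r/J)^{D/(2D+2)}$. On every Sobolev class $W^m_p$ with $1\le p<2$, a filter dimension of order $\log\log J$ is necessary and sufficient for the minimax rate. The lower bounds allow arbitrary nonlinear, time-varying filters. The upper bounds are attained by explicit priors whose posteriors can be sampled exactly in $O(J)$ operations.

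**Key words**: Bayesian nonparametric regression; Finite-dimensional filter; Local adaptivity; Posterior contraction; State space model; Total variation.

## 1 Introduction

Suppose that an unknown function $U$ on $[0,1]$ is observed through

$$Y_j=U(j/J)+\varepsilon_j,\qquad j=1,\dots,J,\tag{1}$$

with independent $\mathsf N(0,\sigma^2)$ errors. In applications such as mass spectrometry, $J$ is large and $U$ has sharp peaks between long smooth stretches. For this setting Zhu and Dunson (2012) proposed the nested Gaussian process (nGP). Given its variance parameters, the nGP has a Kalman filter of small fixed dimension, so a posterior draw costs $O(J)$ operations. They left open the contraction rate under spatially varying smoothness. Behind that problem lies a broader one: how much local adaptivity is compatible with an exact filter of given dimension?

The usual benchmarks are the classes

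$$W^m_p=\{U:\|U\|_\infty\le1,\ \|U^{(m)}\|_p\le1\},\qquad m\in\mathbb N,\ 1\le p<2 .$$

Their minimax rate is $J^{-m/(2m+1)}$, while linear estimators behave as if the smoothness were only $m-1/p+1/2$ (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). Agapiou and Wang (2024) proved, in white noise, that Gaussian priors are limited to the linear rate. Ročková and Rousseau (2021) showed that several hierarchical Gaussian priors fail to adapt locally. Sparse and heavy-tailed priors do succeed (Johnstone and Silverman, 2005; Agapiou, Castillo and Egels, 2025). These results leave open whether a non-Gaussian replacement for the nGP could be optimal and keep a small filter.

Filtering theory has concentrated on whether a given model has a finite-dimensional filter. There are non-Gaussian examples (Beneš, 1981; Runggaldier and Spizzichino, 2001) and non-existence theorems (Hazewinkel, Marcus and Sussmann, 1983). The closest quantitative work we know is in online learning. Lu and Hazan (2022) obtain nearly optimal dynamic regret from $O(\log\log J)$ base learners with doubly exponential lifespans, and show a limitation of that particular technique. We know of no earlier bound relating filter dimension to the statistical accuracy of an arbitrary prior.

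In this paper we give such bounds. Put

$$q=\frac{2mp}{2-p},\qquad s_D=m(1-q^{-D}),\qquad \epsilon_{J,D}=J^{-s_D/(2s_D+1)}.\tag{2}$$

Up to logarithms, no prior with a $D$-dimensional filter contracts faster than $\epsilon_{J,D}$ over $W^m_p$, and a prior with an $mD$-dimensional filter attains this rate. Here $s_1=m-1/p+1/2$ is the smoothness available to linear estimators, and $s_D<m$ for every finite $D$. For $m=1$ the bounds match. In the bounded variation case $m=p=1$ they give:

| Filter dimension | 1 | 2 | 3 | 4 | order $\log\log J$ |
|---|---|---|---|---|---|
| Best rate | $J^{-1/4}$ | $J^{-3/10}$ | $J^{-7/22}$ | $J^{-15/46}$ | $J^{-1/3}$ |

Section 2 defines filter dimension and states the results. Section 3 constructs the optimal priors and their sampler. Section 4 describes what remains open. All proofs are in Appendix A.

## 2 Priors with a Finite-Dimensional Filter

### 2.1 Definition and Properties

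We identify $U$ with its vector of values at the design points. Write $|\cdot|$ for the Euclidean norm and $\|U\|_J^2=|U|^2/J$. A prior $\Pi$ is any probability measure on $\mathbb R^J$, and it may depend on $J$. Let $p_\sigma$ be the marginal density of $Y$ under $\Pi$ and (1).

**Definition 1.** The prior $\Pi$ has *filter dimension at most $D$* if, for every $\sigma>0$ and $1\le t<J$, there is a continuous map $\zeta:\mathbb R^t\to\mathbb R^D$ such that $p_\sigma(y_{t+1},\dots,y_J\mid y_1,\dots,y_t)$ depends on $(y_1,\dots,y_t)$ only through $\zeta(y_1,\dots,y_t)$. The class $\mathcal F(D,H)$ consists of all mixtures of at most $e^H$ such priors.

Any exact continuous recursion with $D$ real state variables meets this definition. We require a filter for every $\sigma$ because the noise level is ordinarily estimated. No Markov property, stationarity or linearity is assumed.

A Gaussian state space model with a $D$-dimensional state qualifies, with $\zeta$ the Kalman mean. So does a hidden Markov chain with $D+1$ states. Mixtures accommodate hyperparameters: the three-state nGP, with any hyperprior on a grid of at most $e^H$ values of its variance parameters, lies in $\mathcal F(3,H)$. In general $D$ differs from the dimension of the latent state. For example, the exact filter of a scalar changepoint model carries a growing number of statistics (Fearnhead and Liu, 2007).

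The data are generated with $\sigma=1$. In the upper bounds $\sigma$ is known. In the lower bounds it may also have an independent prior giving mass at least $J^{-2}$ to $[1,1+1/J]$, as a fixed inverse gamma prior does for large $J$.

Through Proposition 1, let $\Pi$ be a prior on $\mathbb R^n$, $n\ge2$, that satisfies Definition 1 at $\sigma=1$. Throughout, $K=D+1$. Define

$$\psi(y)=\log\int e^{\langle y,u\rangle-|u|^2/2}\,d\Pi(u),\qquad \kappa(y)=\tfrac12|y|^2-\psi(y)=-\log\int e^{-|y-u|^2/2}\,d\Pi(u).$$

The function $\psi$ is convex, and $\mu=\nabla\psi$ is the posterior mean. The function $\kappa$ is nonnegative, and it is large where $\Pi$ has little mass nearby. Let $P_t$ be the projection onto the first $t$ coordinates, with $P_t=0$ for $t\le0$ and $P_t=I$ for $t\ge n$.

The first lemma says that future data can revise the estimate of the past in only $D$ directions.

**Lemma 1.** *For every $x\in\mathbb R^n$ and $1\le t\le n$, the space*

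$$V_t(x)=\operatorname{span}\{P_t[\mu(x+F)-\mu(x)]:P_tF=0\}$$

*has dimension at most $D$.*

Rank arguments of this kind are familiar in realization theory; see Emerson (2026) for a recent use. The next lemma shows that $D$ directions cannot serve $D+1$ separated scales.

**Lemma 2.** *Let $n=w_0\ge w_1\ge\dots\ge w_K\ge1$ be powers of two, and put $\lambda_k^2=32K^3(\log n)\,w_k/w_{k-1}$. Let $G_k(t)$ be the closed set of $x$ such that, whenever $P_{t+w_k}F=0$, the vector $v=\mu(x+F)-\mu(x)$ satisfies*

$$|(P_t-P_{t-w_k})v|\le\lambda_k|v|.$$

*Then each $x$ belongs to $\bigcup_{k=1}^KG_k(t)$ for at least half of the $t\in\{1,\dots,n\}$.*

We use the following arrangement of scales, in which $C_0$ is a large absolute constant.

**Assumption 1.** The integers $n=w_0$ and $h_k,w_k$ $(1\le k\le K)$ are powers of two, $R_k\ge1$, and for some $\Lambda\ge C_0K^7\log n$,

$$\Lambda h_k\le w_{k-1},\qquad \Lambda R_kw_k\le h_k .$$

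Fix a function $g:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. A *peak of type $k$* is a vector

$$\beta_j=\delta_k\,g\{(j-i)/h_k\},\qquad \delta_k=(R_k/h_k)^{1/2}\le1,$$

with centre $i\in\{2h_k,3h_k,\dots,n-2h_k\}$. We call $R_k$ its *size*, and note that $|\beta|^2\le4R_k$.

**Proposition 1.** *Under Assumption 1 there is a $k$ such that at least a fraction $1/(8K)$ of the peaks $\beta$ of type $k$ satisfy*

$$\max\{\kappa(0),\kappa(\beta)\}\ge c_0R_k/K^2 .$$

*Here $c_0>0$ is an absolute constant.*

Applying this to successive segments of the record gives a bound on the posterior.

**Proposition 2.** *Let Assumption 1 hold, let $S\le J/n$ be a positive integer, and let $\Pi\in\mathcal F(D,H)$ be a prior on $\mathbb R^J$. Suppose that either*

(a) $32K(H+1)\max_kR_k\le B\le S\min_kR_k/(2K)$, *or*

(b) $H=0$, $R_1=\dots=R_K$ *and* $B=SR_1/(2K)$.

*Then there is a vector $y$, made of at most one peak on each of the first $S$ segments of length $n$, with total size at most $2KB$, and a number $\tau\in(0,1]$, such that $\theta=\tau y$ satisfies*

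$$\mathsf E_\theta\,\Pi\big(|U-\theta|^2\le cB/K^7\mid Y\big)\le4J^2\exp(-cB/K^3).$$

*Here $c>0$ is an absolute constant.*

### 2.2 Connection to Local Adaptivity

Define the posterior risk

$$\mathcal R(\Pi,U_0)=\mathsf E_{U_0}\int\|U-U_0\|_J^2\,d\Pi(U\mid Y).$$

A bound on $\mathcal R$ gives both a contraction rate and a risk bound for the posterior mean. Fix $m\in\mathbb N$, $1\le p<2$ and $a\ge0$, and put $H_J=(\log J)^a$. Below, $C$ and the meaning of "large $J$" depend only on $(m,p,a)$.

**Theorem 1.** *Let $J$ be large, $D\ge1$ and $q^D\le\log J/(\log\log J)^2$.*

(i) *For every $\Pi\in\mathcal F(D,H_J)$ there is $U_0\in W^m_p$ with*

$$\mathsf E_{U_0}\Pi\big(\|U-U_0\|_J\le\epsilon_{J,D}(\log J)^{-C}\mid Y\big)\le1/J .$$

(ii) *There is a prior with filter dimension at most $mD$ and*

$$\sup_{U_0\in W^m_p}\mathcal R(\Pi,U_0)\le CD(\log J)\,\epsilon_{J,D}^2 .$$

Thus every fixed filter dimension loses a power of $J$, even if the prior is designed with knowledge of $J$, $m$ and $p$. The dimension needed to remove the loss grows very slowly.

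**Theorem 2.**

(i) *For large $J$ there is a prior with filter dimension at most $C\log\log J$ and*

$$\sup_{U_0\in W^m_1}\mathcal R(\Pi,U_0)\le CJ^{-2m/(2m+1)} .$$

(ii) *Suppose that the posteriors of $\Pi_J\in\mathcal F(D_J,H_J)$ contract uniformly over $W^m_p$ at rate $J^{-m/(2m+1)}$ times a power of $\log J$. Then*

$$D_J\ge\{1-o(1)\}\,\frac{\log\log J}{\log q}.$$

Part (i) has no logarithmic loss and covers every $p$, since $W^m_p\subset W^m_1$. For $p=1$ the upper bounds use only that $U_0^{(m-1)}$ has total variation at most one. Both theorems therefore also hold for the total variation classes.

Isolated peaks are more demanding. For $1\le r\le J$, let $\mathcal S_r$ consist of the sums of at most $r$ functions $\delta1_I$, with heights $\delta\in[0,1]$ and disjoint intervals $I$.

**Theorem 3.** *Let $J$ be large and $D\ge1$.*

(i) *Suppose $(J/r)^{1/(D+1)}\ge(\log J)^{2C}$. For every $\Pi\in\mathcal F(D,0)$ there is $U_0\in\mathcal S_r$ with*

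$$\mathsf E_{U_0}\Pi\big(\|U-U_0\|_J\le(r/J)^{D/(2D+2)}(\log J)^{-C}\mid Y\big)\le1/J .$$

*If also $r\ge(\log J)^C$, this holds for every $\Pi\in\mathcal F(D,H_J)$.*

(ii) *There is a prior with filter dimension at most $D$ and*

$$\sup_{U_0\in\mathcal S_r}\mathcal R(\Pi,U_0)\le CD(\log J)(r/J)^{D/(D+1)} .$$

In particular, consider one peak of unknown position, width and height. To recover it within logarithmic factors of the parametric rate, a filter dimension of order $\log J/\log\log J$ is necessary and sufficient.

## 3 Posterior Computation

The upper bounds use one family of priors. Choose powers of two

$$J\ge b_1\ge\dots\ge b_L\ge b_{L+1}=1 .$$

The *blocks of level $k$* are the consecutive intervals of length $b_k$ in $\{1,\dots,J\}$; the last may be shorter. For an interval $I$, let $\mathcal P(I)$ be the space of vectors that are polynomial of degree less than $m$ on $I$ and zero elsewhere.

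For $k=L,\dots,1$, build each block of level $k$ by merging its blocks of level $k+1$ one at a time, from left to right. When the part $I'$ already built is merged with the next block $I''$, record an orthonormal basis of

$$\{\mathcal P(I')\oplus\mathcal P(I'')\}\ominus\mathcal P(I'\cup I'').$$

This gives at most $m$ vectors, to which we assign level $k$. Finally, record an orthonormal basis of $\mathcal P(I)$ for each block $I$ of level 1, and assign these vectors level 0. Each merge is an orthogonal change of basis, so the recorded vectors $\phi_i$ form an orthonormal basis of $\mathbb R^J$.

For $m=1$ the merges produce Helmert contrasts, a special case of unbalanced Haar vectors (Fryzlewicz, 2007). The polynomial version follows Alpert (1993). The left-to-right order is what lets one level bridge a large ratio $b_k/b_{k+1}$ with only $m$ state variables.

The *nested Helmert prior* makes the coefficients $\langle U,\phi_i\rangle$ independent. At level $k$ a coefficient is zero with probability $1-\pi_k$, and otherwise has density $e^{-|x|}/2$. We take $\pi_0=1/2$ and $0<\pi_k\le1/2$.

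**Proposition 3.** *The nested Helmert prior has filter dimension at most $mL$. Given $\sigma$, an exact posterior draw takes $O(J)$ arithmetic operations and univariate normal computations, with a constant depending only on $m$.*

The sampler has three steps.

1. Compute all $\langle Y,\phi_i\rangle$ by carrying out the merges.
2. Draw each coefficient independently from its posterior, a mixture of an atom at zero and two truncated normals.
3. Undo the merges to obtain $U$.

**Proposition 4.** *Let $e_I$ be the residual sum of squares of $U_0$ on $I$ after fitting a polynomial of degree less than $m$. The nested Helmert prior satisfies*

$$J\,\mathcal R(\Pi,U_0)\le C\frac J{b_1}+C\sum_{k=1}^L\Big\{\frac{\pi_k^{1/4}J}{b_{k+1}}+\log\frac1{\pi_k}\sum_{I\text{ of level }k}\min\Big(e_I,\frac{b_k}{b_{k+1}}\Big)\Big\}.$$

For Theorems 1 and 2 the block lengths are spaced doubly exponentially, like the lifespans of Lu and Hazan (2022). For Theorem 3 they are spaced geometrically.

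## 4 Discussion

For a single Gaussian prior, the known linear barrier is stronger than Theorem 1(i) when $D\ge2$. The new conclusion is that abandoning Gaussianity does not restore the minimax rate as long as the filter dimension stays bounded. On the other hand, exact inference in linear time is compatible with that rate once the dimension reaches order $\log\log J$.

Several points remain open. For $m\ge2$ the two parts of Theorem 1 differ by a factor $m$ in dimension, so the exact exponent for fixed $D$ is established only for $m=1$ and for $\mathcal S_r$. The logarithmic factors have not been optimized. The lower bounds concern exact filters and finite mixtures of them. They do not cover approximate filters, or samplers that update a separate latent scale at every observation.

## A Appendix: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

The case $t=n$ is trivial. For $t<n$, suppose that $F_1,\dots,F_{D+1}$ give linearly independent vectors. Let $x^z$ be $x$ with its first $t$ coordinates replaced by $z\in\mathbb R^t$, and put

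$$\Psi_i(z)=\psi(x^z+F_i)-\psi(x^z).$$

We have $p_1(y)\propto e^{\psi(y)-|y|^2/2}$. Hence $\Psi_i(z)$ is a constant plus the log ratio of two values of the predictive density given $z$. So $\Psi=(\Psi_1,\dots,\Psi_{D+1})$ is a function of $\zeta(z)$.

At $z=(x_1,\dots,x_t)$ the gradient of $\Psi_i$ is $P_t[\mu(x+F_i)-\mu(x)]$, so $\Psi$ has rank $D+1$. By the inverse function theorem it is injective on some $(D+1)$-dimensional disc. Then $\zeta$ is a continuous injection of that disc into $\mathbb R^D$, contrary to the Borsuk–Ulam theorem. ∎

### A.2 Proof of Lemma 2

Fix $x$ and write $V_t=V_t(x)$. The definition gives $P_sV_T\subset V_s$ for $s\le T$. Let $T_k=T_k(t)$ be the smallest multiple of $w_k$ that is at least $t$. Then $t\le T_K\le\dots\le T_0=n$.

*Step 1: a log-determinant potential.* This device is standard in sequential regression (Lai and Wei, 1982). On $V_T$ define the quadratic forms

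$$N_s(v)=|P_sv|^2+n^{-2D}|v|^2,$$

and let $\Phi_T(s)=\log\det N_s$, computed in an orthonormal basis of $V_T$. The function $\Phi_T$ is nondecreasing, with total increase at most $D\log(1+n^{2D})\le3K^2\log n$.

For $s<t$ the eigenvalues of $N_s$ relative to $N_t$ lie in $(0,1]$. Since $1-z\le-\log z$,

$$|(P_t-P_s)v|^2\le\{\Phi_T(t)-\Phi_T(s)\}\,N_t(v),\qquad v\in V_T.\tag{3}$$

Put $\Delta_k(t)=\Phi_{T_{k-1}}(t)-\Phi_{T_{k-1}}(t-w_k)$. Sum over the $w_{k-1}$ values of $t$ that share the same $T_{k-1}$. Each increment of $\Phi_{T_{k-1}}$ is counted at most $w_k$ times, so the sum is at most $3K^2w_k\log n$. By Markov's inequality and a union bound, at least half of the $t$ satisfy

$$\Delta_k(t)\le6K^3(\log n)\,w_k/w_{k-1}\quad\text{for all }k=1,\dots,K.\tag{4}$$

Fix such a $t$.

*Step 2: a scale that adds no direction.* The ellipsoids

$$A_k=\{P_tv:v\in V_{T_k},\ |v|\le1\},\qquad k=0,\dots,K,$$

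increase with $k$ and lie in the unit ball of $V_t$. Let $S_k$ be the span of the principal axes of $A_k$ of half-length at least $n^{-k}$. The $D+2$ numbers $\dim S_k$ are nondecreasing and, by Lemma 1, lie in $\{0,\dots,D\}$. Hence $\dim S_{k-1}=\dim S_k$ for some $k\ge1$.

Every point of $A_k$ is within $n^{-k}$ of $S_k$. The ball of radius $n^{-(k-1)}$ in $S_{k-1}$ lies in $A_{k-1}\subset A_k$. So every unit vector of $S_{k-1}$ is within $1/n$ of $S_k$. The two spaces have equal dimension, so by symmetry of principal angles the same holds with their roles exchanged.

Consequently each $z\in A_k$ is within $2/n$ of some $z'\in S_{k-1}$ with $|z'|\le1$. We can write $z'=P_tv'$ with $v'\in V_{T_{k-1}}$ and $|v'|\le n^{k-1}\le n^D$. Then $N_t(v')\le2$, and (3) and (4) give

$$|(P_t-P_{t-w_k})z|^2\le8n^{-2}+4\Delta_k(t)\le\lambda_k^2 .$$

Finally, suppose $P_{t+w_k}F=0$ and $v=\mu(x+F)-\mu(x)\ne0$. Then $P_{T_k}v\in V_{T_k}$, so $P_tv/|v|\in A_k$. Therefore $x\in G_k(t)$. ∎

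### A.3 Proof of Proposition 1

Let $\xi\sim\mathsf N(0,I/4)$, so that $\mathsf Ee^{\langle\xi,u\rangle}=e^{|u|^2/8}$.

*Step 1: bounds on the posterior mean.* Put

$$Q=\log\int e^{\langle\xi,u\rangle-|u|^2/8}d\Pi(u)-\psi(\xi)\ge0 .$$

Jensen's inequality gives $\psi(0)\le\mathsf E\psi(\xi)\le0$ and $\mathsf EQ\le\kappa(0)$.

Apply Jensen's inequality to $e^{|u|^2/8}$ under the posterior at $\xi+z$, and use $\langle z,u\rangle-|u|^2/4\le|z|^2$. This yields

$$|\mu(\xi+z)|^2/8\le Q+|z|^2+\psi(\xi)-\psi(\xi+z).$$

Taking $z=0$ bounds $|\mu(\xi)|$. Convexity then gives $\psi(\xi)-\psi(\xi+z)\le(8Q)^{1/2}|z|\le Q+2|z|^2$. Thus, for all $z$,

$$|\mu(\xi)|^2\le8Q,\qquad|\mu(\xi+z)|^2\le16Q+24|z|^2.\tag{5}$$

Similarly, the posterior expectation of $e^{|u-y|^2/2}$ at data $y$ is $e^{\kappa(y)}$, so

$$|\mu(y)-y|^2\le2\kappa(y).\tag{6}$$

*Step 2: choice of scale.* By Lemma 2 there is a $k$ for which the average of $\Pr\{\xi\in G_k(t)\}$ over $t$ is at least $1/(2K)$. Write $h,w,R,\delta$ for $h_k,w_k,R_k,\delta_k$.

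The intervals $(i,i+h]$, with $i$ a possible centre, omit only $3h\le n/(4K)$ points. So for at least a fraction $1/(8K)$ of the centres, the average over $t\in(i,i+h]$ is at least $1/(8K)$. Fix such a centre, with peak $\beta$, and suppose that

$$\max\{\kappa(0),\kappa(\beta)\}<c_0R/K^2.\tag{7}$$

We derive a contradiction.

Put $A=128K$ and $\eta=A\delta\sqrt w$. Then $\eta^2\le A^2/\Lambda\le(16K)^{-2}$ when $C_0$ is large. For $t\in(i,i+h]$ let $e_t=w^{-1/2}1_{(t-w,t]}$, and call $t$ *active* if $\xi+\eta e_t\in G_k(t)$. The laws of $\xi$ and $\xi+\eta e_t$ are within $\eta$ in total variation. So the expected number of active $t$ is at least $h/(16K)$.

Choose a residue class modulo $2w$ uniformly and independently of $\xi$. It has $N=h/(2w)$ points in $(i,i+h]$, and their vectors $e_t$ are orthonormal. Let $F=\eta\sum e_t$, summed over the active points of the class, and let $\bar F=\mathsf EF$. Since $\langle e_t,\beta\rangle=\delta\sqrt w$,

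$$|F|\le\eta\sqrt N\le A\sqrt R,\qquad\langle\bar F,\beta\rangle\ge\frac\eta{2w}\cdot\frac h{16K}\cdot\delta\sqrt w=4R.\tag{8}$$

*Step 3: $\psi(\bar F)$ is small.* Let $M=\sup_{|z|\le A\sqrt R}|\mu(\xi+z)|$. By (5) and (7), $\mathsf EM\le5A\sqrt R$.

Add the terms of $F$ from right to left. When $\eta e_t$ is added, the sum $F_t$ of the terms already present satisfies $P_{t+w}F_t=0$. Convexity and the activity of $t$ give

$$\begin{aligned}\psi(\xi+F_t+\eta e_t)-\psi(\xi+F_t)&\le\eta\langle\mu(\xi+\eta e_t+F_t),e_t\rangle\\&\le\eta\,|\langle\mu(\xi+\eta e_t),e_t\rangle|+2\eta\lambda_kM .\end{aligned}$$

The likelihood ratio of $\xi+\eta e_t$ to $\xi$ has second moment $e^{4\eta^2}\le2$. Hence

$$\mathsf E|\langle\mu(\xi+\eta e_t),e_t\rangle|\le\{2\,\mathsf E\langle\mu(\xi),e_t\rangle^2\}^{1/2}.$$

Sum over the class, using the Cauchy–Schwarz and Bessel inequalities and (5). Since $N\lambda_k^2\le16/(C_0K^4)$ and $\mathsf E\psi(\xi)\le0$, we obtain

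$$\psi(\bar F)\le\mathsf E\psi(\xi+F)\le4A\{R\,\kappa(0)\}^{1/2}+\frac{40A^2R}{\sqrt{C_0}\,K^2}\le\frac R2 ,$$

provided $c_0$ is small and $C_0$ is large.

*Step 4: $\psi(\bar F)$ is large.* By convexity, (6), (7) and (8),

$$\begin{aligned}\psi(\bar F)&\ge\psi(\beta)+\langle\mu(\beta),\bar F-\beta\rangle\\&\ge\langle\beta,\bar F\rangle-\tfrac12|\beta|^2-\kappa(\beta)-\{2\kappa(\beta)\}^{1/2}(A+2)\sqrt R\ \ge\ R\end{aligned}$$

for small $c_0$. This contradicts Step 3. ∎

### A.4 Proof of Proposition 2

Put $Z=c_0B/(32K^3)$ and $\tau^2=Z/(320KB)$.

*Step 1: tilting.* Let $d\tilde\Pi=e^{-2|u|^2}d\Pi/z_0$, where $z_0$ normalizes, and let $\Pi'$ be the law of $u/\tau$ under $\tilde\Pi$. Then $\Pi'$ is a mixture of the correspondingly transformed components $\Pi'_\gamma$.

At unit noise, the marginal density of $\Pi'_\gamma$ is a product of functions of single coordinates times $p_{\gamma,\sigma}(\sigma^2y/\tau)$. Here $p_{\gamma,\sigma}$ is the marginal density of the original component and $\sigma^{-2}=\tau^{-2}+4$.

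Definition 1 says that $\zeta(x)=\zeta(x')$ makes the functions $p(x,\cdot)$ and $p(x',\cdot)$ proportional. This property survives rescaling and multiplication by a product function. So each $\Pi'_\gamma$ satisfies Definition 1 at unit noise.

*Step 2: the chain rule.* Let $\kappa_\gamma$ be the function $\kappa$ of $\Pi'_\gamma$. Factoring the marginal density over segments gives

$$\kappa_\gamma(y)\ge\sum_{l=1}^S\kappa_{\gamma l}(y^{(l)}).$$

Here $y^{(l)}$ is the $l$th segment, and $\kappa_{\gamma l}$ belongs to the conditional law of the signal on that segment given the earlier data. The coordinates after segment $S$ contribute a nonnegative term, which we have dropped.

The predictive densities of this conditional law are marginals of those of $\Pi'_\gamma$. It therefore satisfies Definition 1 at unit noise, and Proposition 1 applies to it for every value of the earlier data.

We claim that some $y$ of the stated form has

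$$\kappa_\gamma(y)\ge Z\quad\text{for every }\gamma.\tag{9}$$

In case (b), proceed from left to right. On each segment choose zero or a peak so that $\kappa_{\gamma l}\ge c_0R_1/K^2$. This gives (9), with total size at most $SR_1=2KB$.

In case (a), fill the segments independently. With probability $\alpha_k=B/(SR_k)$ place a uniformly chosen peak of type $k$. With the remaining probability, which is at least $1/2$, leave the segment empty.

Fix $\gamma$ and condition on the earlier segments. By Proposition 1 there is a $k$ such that $\kappa_{\gamma l}\ge c_0R_k/K^2$ with probability at least $\alpha_k/(8K)$. With $R_*=\max_kR_k$ and $\nu=K^2/(c_0R_*)$, it follows that

$$\mathsf E(e^{-\nu\kappa_{\gamma l}}\mid\text{earlier segments})\le1-\frac{\alpha_k}{8K}(1-e^{-R_k/R_*})\le1-\frac B{16KSR_*}.$$

Hence

$$\Pr\{\kappa_\gamma(y)<Z\}\le e^{\nu Z-B/(16KR_*)}=e^{-B/(32KR_*)}\le e^{-H-1}.$$

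So (9) fails with probability at most $1/e$. The total size has mean $KB$, and exceeds $2KB$ with probability at most $1/2$. This proves the claim.

*Step 3: from prior to posterior.* We use the standard principle that a set of very small prior mass has small posterior mass (see Castillo, 2008). Put $\theta=\tau y$ and $\mathcal B=\{u:|u-\theta|^2\le\tau^2Z\}$.

By (9), $\tilde\Pi(\mathcal B)\le e^{-Z/2}$. Also $|\theta|^2\le8KB\tau^2=Z/40$ and $\tau^2Z\le Z/40$. Thus $|u|^2\le Z/10$ on $\mathcal B$, and

$$\Pi(\mathcal B)\le z_0e^{Z/5-Z/2}.$$

Write the posterior as a ratio of integrated likelihood ratios relative to the true parameter $(\theta,1)$. The numerator for $\mathcal B$ has mean $\Pi(\mathcal B)$. For $\sigma\in[1,1+1/J]$ the likelihood is at least $e^{-1}$ times its value at $\sigma=1$. With $\bar u$ the mean of $\tilde\Pi$, Jensen's inequality therefore bounds the denominator below by

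$$\frac{z_0}{eJ^2}\exp\Big\{\langle\varepsilon,\bar u-\theta\rangle+\int\big(2|u|^2-\tfrac12|u-\theta|^2\big)\,d\tilde\Pi\Big\}.$$

With probability at least $1-e^{-Z/8}$ we have $\langle\varepsilon,\bar u-\theta\rangle\ge-\frac12|\bar u-\theta|^2-Z/8$. Moreover, $|\bar u-\theta|^2\le\int|u-\theta|^2d\tilde\Pi$ and $2|u|^2-|u-\theta|^2\ge-2|\theta|^2$. On this event the exponent is thus at least $-Z/20-Z/8$. Consequently

$$\mathsf E_\theta\Pi(\mathcal B\mid Y)\le e^{-Z/8}+eJ^2e^{Z/20+Z/8+Z/5-Z/2}\le4J^2e^{-Z/8}.$$

Since $\tau^2Z$ is an absolute constant times $B/K^7$, the proposition follows. ∎

### A.5 Proof of Proposition 3

For each $k=1,\dots,L$, take the $m$ moments $\sum j^iy_j$, $0\le i<m$, summed over those $j\le t$ that lie in the level-$k$ block containing $t$. Let $\zeta$ consist of these $mL$ numbers, which can be updated recursively.

For every $\sigma$, the density $p_\sigma(y)$ is a product of functions of the single coefficients $\langle y,\phi_i\rangle$. Factors supported in $[1,t]$ cancel from the predictive density. Factors supported after $t$ do not involve the past.

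Consider a vector from a level-$k$ merge with $t,t+1\in I'\cup I''$. If $t\in I'$, its restriction to $[1,t]$ lies in $\mathcal P(I'\cap[1,t])$. If $t\in I''$, then $k<L$ and the restriction lies in

$$\mathcal P((I'\cup I'')\cap[1,t])+\mathcal P(I''\cap[1,t]).$$

In both cases the past enters the coefficient only through $\zeta$. Vectors of level 0 are treated like the first case.

There are at most $J-1$ merges. Each applies an orthogonal matrix of order at most $2m$, computable from the two interval lengths through closed-form power sums. This gives the operation count. ∎

### A.6 Proof of Proposition 4

We first prove a scalar bound of the type used by Johnstone and Silverman (2005). Let $X=\vartheta+\varepsilon$ with $\varepsilon\sim\mathsf N(0,1)$, and use the coefficient prior with weight $\pi\le1/2$. We claim that the posterior risk is at most

$$C\{\min(\vartheta^2,\log(1/\pi))+\pi^{1/4}\}.\tag{10}$$

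Let $W(X)$ be the posterior probability of a nonzero value. The inequalities $e^{-|x|-|z|}\le e^{-|x+z|}\le e^{-|x|+|z|}$ have two consequences for the Laplace component. Its marginal density is at least $ce^{-|x|}$, and its posterior has bounded second moment about $X$. The risk is therefore at most

$$\vartheta^2\,\mathsf E_\vartheta(1-W)+C\,\mathsf E_\vartheta\{W(1+\varepsilon^2)\},$$

and $1-W\le C\pi^{-1}e^{-X^2/4}$.

The first term is at most $\vartheta^2\min(1,C\pi^{-1}e^{-\vartheta^2/6})\le C\min(\vartheta^2,\log(1/\pi))$. The second term is bounded, which suffices when $|\vartheta|>1$. When $|\vartheta|\le1$, start from $\mathsf E_0W\le2\pi$. Two applications of the Cauchy–Schwarz inequality give $\mathsf E_\vartheta W\le C\pi^{1/2}$ and then $\mathsf E_\vartheta\{W(1+\varepsilon^2)\}\le C\pi^{1/4}$. This proves (10).

There are at most $2mJ/b_{k+1}$ coefficients of level $k$, for $0\le k\le L$. For $k\ge1$, a level-$k$ block $I$ carries at most $mb_k/b_{k+1}$ of them. Their basis vectors are supported in $I$ and orthogonal to $\mathcal P(I)$, so the squares of these coefficients sum to at most $e_I$. Summing (10) completes the proof. ∎

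### A.7 Proof of Theorem 1

Write $s=s_D$ and $\rho=J^{1/(2s+1)}=J\epsilon_{J,D}^2$. For $k=1,\dots,K$ put

$$\rho_k=\rho^{\,q^{k-K}},\qquad\omega_0=J\rho_1/\rho,\qquad\omega_k=\omega_{k-1}/\rho_k .$$

Then $\rho_K=\rho$, $\omega_0=J\rho^{-s/m}$ and $\omega_1=J/\rho=\rho^{2s}$. Since $q\ge2$, we have $\rho_1\le\sqrt\rho$ and

$$\omega_K=\rho^{(1-q^{-D})\{2m-q/(q-1)\}}\ge1 .$$

These scales satisfy

$$\rho_k^{1-p/2}\,\omega_{k-1}^{p/2}\,(\omega_{k-1}/J)^{mp-1}=\rho,\qquad k=1,\dots,K.\tag{11}$$

Indeed, the left side equals $J\omega_k^{p/2-1}(\omega_{k-1}/J)^{mp}$. This is $\rho$ for $k=1$, and passing from $k$ to $k+1$ multiplies it by $\rho_{k+1}^{1-p/2}\rho_k^{-mp}=1$. Let $w_k$ be the largest power of two not exceeding $\omega_k$.

*Part (i).* Let $\Lambda$ be the smallest power of two that is at least $(\log J)^{a+9}$. Since $K\le\log J$, for large $J$ we have

$$\Lambda\ge\max\{C_0K^7\log J,\ 64K^2(H_J+1)\}.\tag{12}$$

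Set

$$n=w_0,\quad S=\lfloor J/n\rfloor,\quad h_k=\frac{w_{k-1}}\Lambda,\quad B=\rho\Lambda^{-2m-6},\quad R_k=\min\Big(\frac{\rho_k}{2\Lambda^2},\frac B\Lambda\Big).$$

The condition on $D$ gives $\rho_1\ge\exp\{(\log\log J)^2/(2m+1)\}$, so $R_k\ge1$. Also $\Lambda R_kw_k\le\omega_{k-1}/(2\Lambda)\le h_k$. Thus Assumption 1 holds.

Since $S\ge\rho/(2\rho_1)$,

$$S\min_kR_k\ge\min\{\rho/(4\Lambda^2),\,B\sqrt\rho/(2\Lambda)\}\ge2KB .$$

Together with (12), this verifies condition (a) of Proposition 2.

Take $g$ smooth. The vector $\theta$ of Proposition 2 consists of the values of a smooth function $U_0$, a sum of peaks with disjoint interiors and heights at most one. A peak of type $k$ contributes at most $C(R_k/h_k)^{p/2}(h_k/J)^{1-mp}$ to $\|U_0^{(m)}\|_p^p$.

The total size is at most $2KB$. Moreover, $R_k\ge\rho_k\Lambda^{-2m-7}$ and $h_k\ge\omega_{k-1}/(2\Lambda)$. Hence, by (11),

$$\|U_0^{(m)}\|_p^p\le CKB\max_k R_k^{p/2-1}h_k^{-p/2}(h_k/J)^{1-mp}\le CK\Lambda^{1-7p/2}\le1 .$$

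So $U_0\in W^m_p$. Finally, $cB/K^7\ge\rho(\log J)^{-2C}$ for a suitable $C$. The probability bound in Proposition 2 is at most $1/J$ because $\rho\ge J^{1/(2m+1)}$.

*Part (ii).* For a block $I$ of length at most $b$, let $a_I$ be the $L_p$ norm of $U_0^{(m)}$ on the interval spanned by its design points. Taylor's formula and Hölder's inequality give $e_I\le b(b/J)^{2m-2/p}a_I^2$. Over the blocks of one level, $\sum_Ia_I^p\le1$. Therefore, for every $z>0$,

$$\sum_Ie_I^{p/2}\le b^{p/2}(b/J)^{mp-1},\qquad\sum_I\min(e_I,z)\le z^{1-p/2}b^{p/2}(b/J)^{mp-1}.\tag{13}$$

Use the nested Helmert prior with $L=D$, and with $b_k=w_k$ and $\pi_k=J^{-4}$ for $1\le k\le D$. Then $J/b_1\le2\rho$. For $k<D$, (11) and (13) give $\sum_I\min(e_I,b_k/b_{k+1})\le C\rho$. For $k=D$ they give

$$\sum_Ie_I\le\Big(\sum_Ie_I^{p/2}\Big)^{2/p}\le\big(\rho\,\rho_K^{p/2-1}\big)^{2/p}=\rho .$$

Propositions 3 and 4 complete the proof. ∎

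### A.8 Proof of Theorem 2

*Part (i).* Put $N=J^{1/(2m+1)}$ and $x_k=2^{(3/2)^k}$. Let $L$ be the largest $k$ with $Nx_k\le J$, so that $L\le C\log\log J$. For $1\le k\le L$, let $b_k$ be the largest power of two not exceeding $J/(Nx_k)$, and let $\pi_k=x_k^{-8}$.

Then $J/b_k\le2Nx_k$ for all $k\le L+1$. In particular, $J/b_1\le CN$ and $\pi_k^{1/4}J/b_{k+1}\le2Nx_k^{-1/2}$. By (13) with $p=1$,

$$\sum_I\min(e_I,b_k/b_{k+1})\le J^{1/2}(b_k/J)^m(J/b_{k+1})^{1/2}\le\sqrt2\,Nx_k^{-1/4}.$$

Since $\sum_kx_k^{-1/4}\log x_k<\infty$, Proposition 4 gives $\mathcal R\le CN/J$. Proposition 3 gives the filter dimension.

*Part (ii).* Let $D^*$ be the largest integer with $q^{D^*}\le\log J/(\log\log J)^2$. By (2),

$$\epsilon_{J,D^*}\ge J^{-m/(2m+1)}\exp\{c(\log\log J)^2\}$$

for some $c>0$. The last factor exceeds every power of $\log J$ for large $J$. If $D_J\le D^*$ for infinitely many $J$, then Theorem 1(i) with $D=D^*$ contradicts the assumed contraction. ∎

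### A.9 Proof of Theorem 3

*Part (i).* The hypothesis implies $K\le\log J$, so we may choose $\Lambda$ as in Section A.7 and use (12). Take $g=1_{[-1,1]}$. Let $n$ be the largest power of two not exceeding $J/r$, and let $b$ be the largest power of two not exceeding $n^{1/K}$. Thus $b\ge(J/r)^{1/K}/4$. Set

$$S=r,\quad w_k=nb^{-k},\quad h_k=w_{k-1}/\Lambda,\quad R_k=b/\Lambda^2,\quad B=rR_1/(2K).$$

For a sufficiently large constant $C$ in the theorem, Assumption 1 holds and

$$cB/K^7\ge r(J/r)^{1/K}(\log J)^{2-2C}\ge(\log J)^2 .$$

If $H=0$, condition (b) of Proposition 2 holds. If $r\ge(\log J)^C\ge\Lambda$, condition (a) holds with $H=H_J$. In either case the resulting $\theta$ comes from a member of $\mathcal S_r$, and the asserted bound follows.

*Part (ii).* Use the nested Helmert prior with $m=1$, $L=D$ and $\pi_k=J^{-4}$ for $k\ge1$. Let $b_k$ be the largest power of two not exceeding $(J/r)^{(K-k)/K}$.

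At each level, $e_I=0$ for all but at most $2r$ blocks. Also $b_k/b_{k+1}\le2(J/r)^{1/K}$ and $J/b_1\le2r(J/r)^{1/K}$. Propositions 3 and 4 give the result. ∎
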